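# A Necessary and Sufficient Condition for Termination of Comparison-Based Decomposition Methods for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convergence of decomposition methods for support vector machines (SVMs) has so far been established through sufficient conditions on the working sets. We give a necessary and sufficient condition. It applies to every finite-memory selection rule that only tests whether variables are at their bounds and compares gradient components, with ties resolved arbitrarily and subproblems solved exactly. For a given number of variables, such a rule terminates on all convex quadratic programs of SVM type, with arbitrary linear term and starting point, if and only if an explicit finite graph has no cycle. Termination then implies a uniform iteration bound, and deciding it is PSPACE-complete. If the tolerance enters only through the stopping test, then termination, convergence and linear convergence of the objective value, each required on all such programs, are equivalent. We also determine which families of working sets of equal size share the termination property of the SMO algorithm.

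**Index Terms**—Support vector machines (SVMs), decomposition method, working set selection, termination, linear convergence, decidability

## I. INTRODUCTION

Training a support vector machine (SVM) requires the solution of a large quadratic programming (QP) problem. A decomposition method repeatedly selects a few variables, called the working set, and minimizes the objective function over them [1]. The sequential minimal optimization (SMO) algorithm [2], [3] uses working sets of size two. The main obstacle to analyzing these methods is that a variable lying close to a bound can make a step arbitrarily short, however far the iterate is from optimal.

Keerthi and Gilbert [4], with a correction by Takahashi and Nishi [5], proved that SMO terminates whichever $\tau$-violating pairs are chosen. The latter paper asks when a general decomposition method converges, and several sufficient conditions are known. Lin proved convergence of SVM$^{light}$ when certain submatrices of the kernel matrix are positive definite [6], and linear convergence under positive definiteness and nondegeneracy [7]. Other results add a proximal term [8], relax the optimality condition near the bounds [9], or require working sets that certify progress [10]. List and Simon [11] obtained rates for approximate steepest descent, which are linear for strictly convex objectives. The counting of short steps has remained a difficulty in more recent work [12], [13]. We know of no published condition that is both necessary and sufficient for a general class of selection rules.

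The purpose of this paper is to give such a condition for *comparison rules*. These rules have finite memory, test whether variables are at their bounds, and compare gradient components. We ask for a guarantee that holds for every positive semi-definite matrix, linear term, starting point, resolution of ties and choice of subproblem solution. In this setting we prove the following.

1) A rule terminates if and only if a finite graph built from zero–one vectors is acyclic. The longest path of the graph bounds the number of iterations (Theorem 1).
2) A rule that selects without reference to the tolerance either converges linearly in objective value on every problem, or can stay bounded away from the optimal value on a problem with a linear objective (Theorem 2).
3) Whether a given rule terminates is decidable, and is PSPACE-complete (Theorem 3).
4) For a family of working sets of common size $q\ge3$, every choice of sets containing a $\tau$-violating pair leads to termination if and only if the family is a forest (Theorem 4).

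We first state the QP problem. We then prove the criterion for termination, deduce the result on convergence, and determine the complexity of the criterion. Finally we apply it to specific rules.

## II. QP PROBLEM AND ITS OPTIMALITY CONDITION

Throughout, the number $l$ of variables is fixed.

*Problem 1:* Minimize
$$W(\alpha)=\tfrac12\alpha^\top Q\alpha+p^\top\alpha$$
subject to $y^\top\alpha=c$ and $0\le\alpha_i\le C$, $i=1,\dots,l$. Here $Q=[q_{ij}]$ is symmetric positive semi-definite, $p\in\mathbb R^l$, $y\in\{1,-1\}^l$, $C>0$, and the feasible region is nonempty.

SVM classification with a Mercer kernel is the case $q_{ij}=y_iy_jK_{ij}$, $p_i=-1$, $c=0$. The optimal value is denoted by $W^*$. Put
$$F_i(\alpha)=y_i(Q\alpha+p)_i,\qquad \rho=\sum_{i=1}^l\sqrt{q_{ii}}.$$

We also use the coordinates $x_i=\alpha_i/C$ if $y_i=1$, and $x_i=1-\alpha_i/C$ if $y_i=-1$. The constraints then say that $x\in[0,1]^l$ and that $\sum_ix_i$ is fixed, and $\partial W/\partial x_i=CF_i$. The index sets of [3] become
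$$I_{up}=\{i\mid x_i<1\},\qquad I_{low}=\{i\mid x_i>0\}.$$

A pair $(i,j)\in I_{up}\times I_{low}$ is *violating* if $F_j>F_i$. For a tolerance $\tau>0$, it is *$\tau$-violating* if $F_j-F_i\ge\tau$. Let $V(\alpha)$ be the largest value of $F_j-F_i$ over violating pairs, or $0$ if there is none. A feasible $\alpha$ is optimal if and only if $V(\alpha)=0$ [3], [4].

*Remark 1:* In [4], [5] a $\tau$-violating pair satisfies a strict inequality. Such a pair is $\tau$-violating in our sense, and ours are $(\tau/2)$-violating in theirs.

For $B\subseteq\{1,\dots,l\}$, the *subproblem on $B$* is Problem 1 with the variables outside $B$ fixed at their current values. Define the linear map
$$\pi_B(x)=\Big((x_i)_{i\notin B},\ \sum_{i\in B}x_i\Big).$$
A point $x'\in[0,1]^l$ solves the subproblem at $x$ if and only if $\pi_B(x')=\pi_B(x)$ and, at $x'$,
$$F_i\ge F_j\quad\text{for all } i\in B\cap I_{up},\ j\in B\cap I_{low}.\tag{1}$$

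## III. TERMINATION OF DECOMPOSITION METHODS

*Definition 1:* A *guard* is a formula built with "and" and "or" from the statements
$$i\in I_{up},\quad i\notin I_{up},\quad i\in I_{low},\quad i\notin I_{low},\quad F_i-F_j\ge m\tau,$$
where $m\in\{-1,0,1\}$. A *comparison rule* consists of a finite set $U$ of states and finitely many *instructions* $(u,g,B,u')$, where $u,u'\in U$, $g$ is a guard, and $B\subseteq\{1,\dots,l\}$.

*Algorithm 1 (Decomposition method):* Given a comparison rule, an instance of Problem 1 and $\tau>0$, proceed as follows.

1) Take any feasible $\alpha(0)$ and any state $u(0)$. Set $k=0$.
2) Stop if there is no instruction $(u(k),g,B,u')$ whose guard holds at $\alpha(k)$.
3) Choose any such instruction. Let $\alpha(k+1)$ be any solution of the subproblem on $B_k=B$, and set $u(k+1)=u'$. Increase $k$ by one and return to Step 2).

Comparisons are not strict, so both branches of a test are allowed in a tie. The class contains the generalized SMO algorithm, the maximal violating pair rule, the rule of SVM$^{light}$ and all periodic schedules. The state can record previous working sets or the contents of a cache. The usual stopping test is obtained by adding $V\ge\tau$, which is itself a guard, to every guard.

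An *execution* is a finite or infinite sequence of iterations of Algorithm 1. A finite execution need not have stopped, so every segment of an execution is an execution. A rule *terminates* if it has no infinite execution for any instance and any $\tau>0$.

Let us recall the argument for SMO in [4], [5]. The decrease of $W$ is at least proportional to the step length, so $\alpha(k)$ converges. The limits of the $F_i$ then order the indices, and this order restricts the late steps. For larger working sets the first assertion fails, because a step may move far in a direction along which $W$ is constant. We keep the idea of freezing the order of the $F_i$, but apply it to finite segments.

For $f\in\{1,\dots,l\}^l$, a *linear instance with cost $f$* has $Q=0$, $p=f$, all $y_i=1$, $C=\tau=1$, and any feasible $c$. On such an instance $\alpha=x$ and $F=f$.

*Lemma 1:* Every iteration satisfies
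$$\|F(\alpha(k+1))-F(\alpha(k))\|_1\le\rho\sqrt{2\big(W(\alpha(k))-W(\alpha(k+1))\big)}.$$

*Proof:* Let $d=\alpha(k)-\alpha(k+1)$. Since $\alpha(k)$ is feasible for the subproblem, $\nabla W(\alpha(k+1))^\top d\ge0$. Hence $W$ decreases by at least $d^\top Qd/2$. By the Cauchy–Schwarz inequality, $|(Qd)_i|\le\sqrt{q_{ii}\,d^\top Qd}$. Summing over $i$ gives the claim. ■

The next lemma uses rounding with a common shift, a device known as digitization in the theory of timed systems [14].

*Lemma 2:* Suppose that an execution of $n$ iterations satisfies
$$\sum_{k=0}^{n-1}\|F(\alpha(k+1))-F(\alpha(k))\|_1<\tau.\tag{2}$$
Then $x(0),\dots,x(n)$, with the same instructions, is an execution on a linear instance.

*Proof:* Let $J_i$ be the smallest interval containing $F_i(\alpha(k))/\tau$ for $0\le k\le n$. By (2), the lengths of these intervals sum to less than one. The set of $\theta\in[0,1)$ for which $J_i+\theta$ contains an integer has measure at most the length of $J_i$. Hence there is a $\theta$ such that, for every $i$,
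$$f_i=\lfloor F_i(\alpha(k))/\tau+\theta\rfloor$$
does not depend on $k$. For every integer $m$,
$$F_i(\alpha(k))-F_j(\alpha(k))\ge m\tau\ \Longrightarrow\ f_i-f_j\ge m.\tag{3}$$

Replace each $f_i$ by its rank among the distinct components of $f$. This preserves the signs of the differences and does not increase their absolute values. Thus $f\in\{1,\dots,l\}^l$, and (3) still holds for $m\in\{-1,0,1\}$. No comparison in a guard is negated, so all guards that were used remain true. So do the conditions (1). ■

We next make the variables discrete. For a nonempty set $\mathcal X\subseteq\{0,1\}^l$, let
$$I_{up}(\mathcal X)=\{i\mid X_i=0\text{ for some }X\in\mathcal X\},\qquad I_{low}(\mathcal X)=\{i\mid X_i=1\text{ for some }X\in\mathcal X\}.$$

*Definition 2:* The *graph* $\Gamma$ of a rule has as vertices all triples $(f,u,\mathcal X)$ with $f\in\{1,\dots,l\}^l$, $u\in U$ and $\emptyset\ne\mathcal X\subseteq\{0,1\}^l$. An instruction $(u,g,B,u')$ gives an arc from $(f,u,\mathcal X)$ to $(f,u',\mathcal X')$ when

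- (G1) $g$ holds for $F=f$, $\tau=1$ and the sets $I_{up}(\mathcal X)$, $I_{low}(\mathcal X)$;
- (G2) $\pi_B(\mathcal X)=\pi_B(\mathcal X')$;
- (G3) condition (1) holds for $F=f$ and the sets $I_{up}(\mathcal X')$, $I_{low}(\mathcal X')$.

Let $T$ be the supremum of the lengths of directed walks in $\Gamma$. It is finite exactly when $\Gamma$ is acyclic, where a loop counts as a cycle. Both $\Gamma$ and $T$ depend on the rule alone.

*Lemma 3:* An execution of $n$ iterations on a linear instance gives a walk of length $n$ in $\Gamma$.

*Proof:* Consider the equations
$$\pi_{B_k}(z(k))=\pi_{B_k}(z(k+1)),\qquad 0\le k<n.\tag{4}$$
They describe the circulations of the following network. Layer $k$, for $0\le k<n$, has one node representing all indices of $B_k$, and one node for each other index. There is one additional node $\omega$. For $0\le k\le n$, the arc $(i,k)$ carries $z_i(k)$ from the node of $i$ in layer $k-1$ to the node of $i$ in layer $k$, where layers $-1$ and $n$ both mean $\omega$. Conservation of flow at $\omega$ follows from conservation at the other nodes.

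The circulations with values in $[0,1]$ form a polytope with integral vertices, because incidence matrices of directed graphs are totally unimodular [15, Ch. 19]. The whole execution is a point of this polytope. Hence
$$x(k)=\sum_t\lambda_tX^t(k),\qquad\lambda_t>0,\quad\sum_t\lambda_t=1,\tag{5}$$
where each $X^t$ is a zero–one solution of (4) and the weights do not depend on $k$.

Let $\mathcal X(k)$ be the set of the vectors $X^t(k)$. By (5), $\mathcal X(k)$ and $x(k)$ have the same sets $I_{up}$ and $I_{low}$. This gives (G1) and (G3), and (4) gives (G2). ■

*Lemma 4:* Every finite or infinite walk in $\Gamma$ gives an execution of the same length on a linear instance.

*Proof:* Let the walk be $(f,u(k),\mathcal X(k))$. Call a sequence $X(k)\in\mathcal X(k)$ a *thread* if it satisfies (4) along the whole walk. By (G2), any $X\in\mathcal X(k)$ can be extended backward and forward to a thread.

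Take a finite or countable collection of threads $X^t$ passing through every $X\in\mathcal X(k)$ for every $k$. Give them positive weights with sum one, and define $x(k)$ by (5). Then $x(k)\in[0,1]^l$, equations (4) hold, and $x(k)$ has the same sets $I_{up}$ and $I_{low}$ as $\mathcal X(k)$. By (G1) and (G3), this is an execution on the linear instance with cost $f$ and $c=\sum_ix_i(0)$. ■

We can now prove the criterion.

*Theorem 1:* For a comparison rule the following are equivalent.

- (a) The rule terminates.
- (b) It has no infinite execution on a linear instance.
- (c) Its graph $\Gamma$ is acyclic.

In this case $T$ is the largest number of iterations on a linear instance, and every execution on every instance of Problem 1 has at most
$$T+\frac{2(T+1)^2\rho^2\,\big(W(\alpha(0))-W^*\big)}{\tau^2}\tag{6}$$
iterations.

*Proof:* Clearly (a) implies (b). By Lemma 4, (b) implies (c). The description of $T$ follows from Lemmas 3 and 4.

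Assume (c), and consider a segment of $n=T+1$ iterations of any execution, starting at time $k$. By Lemmas 2 and 3, it cannot satisfy (2). Lemma 1 and the Cauchy–Schwarz inequality therefore give
$$\tau^2\le2n\rho^2\big(W(\alpha(k))-W(\alpha(k+n))\big).\tag{7}$$
Since $W$ never increases, an execution contains at most $2n\rho^2(W(\alpha(0))-W^*)/\tau^2$ disjoint segments of this length. This proves (6), and hence (a). ■

In particular, a sequence of rules, one for each $l$, has an iteration bound polynomial in $l$ and $\rho^2(W(\alpha(0))-W^*)/\tau^2$ if and only if $T$ is polynomially bounded in $l$.

## IV. CONVERGENCE OF DECOMPOSITION METHODS

A rule is *tolerance-free* if all its comparisons have $m=0$. Its *stopped version* is obtained by adding $V\ge\tau$ to every guard.

Failure of the stopping test does not by itself mean that an execution fails to converge, since $V$ is discontinuous at the bounds. The next lemma shows that a cycle of $\Gamma$ nevertheless always produces an execution that does not converge to the optimal value.

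*Lemma 5:* If the graph of the stopped version has a cycle, then there is an infinite execution on a linear instance with $\inf_kW(x(k))>W^*$.

*Proof:* Let $(f,u(k),\mathcal X(k))$ go around the cycle forever. The function
$$\varphi(c)=\min\Big\{f^\top z\ \Big|\ z\in[0,1]^l,\ \sum_iz_i=c\Big\}$$
is convex. Define the *excess* of $X\in\{0,1\}^l$ by $e(X)=f^\top X-\varphi(\sum_iX_i)\ge0$.

Along a thread, $\sum_iX_i(k)$ is constant. By (G3), $X(k+1)$ solves the subproblem at $X(k)$, so the excess does not increase. Every member of $\mathcal X(k+1)$ has a predecessor in $\mathcal X(k)$. Hence the largest excess in $\mathcal X(k)$ is nonincreasing in $k$. It is also periodic, so it equals a constant $E$.

If $E=0$, then $f^\top X(k)$ is constant on every thread. Thus $W$ is constant on the execution of Lemma 4. Its value exceeds $W^*$ because $V(x(0))\ge1$.

If $E>0$, every vector of excess $E$ in $\mathcal X(k+1)$ has a predecessor of excess $E$. By König's lemma, some infinite thread has excess $E$ at all times. Include it in the collection of Lemma 4, with weight $\lambda>0$. Writing $c_t=\sum_iX_i^t(0)$, we obtain for all $k$
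$$W(x(k))=\sum_t\lambda_t\big(\varphi(c_t)+e(X^t(k))\big)\ge\varphi(c)+\lambda E=W^*+\lambda E.\qquad■$$

We also need a standard consequence of Hoffman's theorem [16]. That theorem states that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of its residual. Put $\Delta(\alpha)=W(\alpha)-W^*$.

*Lemma 6:* For each instance there is a $\kappa>0$ such that $\Delta(\alpha)\le\kappa V(\alpha)^2$ for all feasible $\alpha$.

*Proof:* Fix an optimal $\alpha^*$. Then
$$\Delta(\alpha)=\nabla W(\alpha^*)^\top(\alpha-\alpha^*)+\tfrac12\|Q^{1/2}(\alpha-\alpha^*)\|^2,$$
and both terms are nonnegative on the feasible region. So the optimal set is described by feasibility and the equations $\nabla W(\alpha^*)^\top(\alpha-\alpha^*)=0$ and $Q^{1/2}(\alpha-\alpha^*)=0$. Their residuals are at most $\Delta$ and $\sqrt{2\Delta}$, and $\Delta$ is bounded. Hoffman's theorem gives an optimal $\bar\alpha$ with $\|\alpha-\bar\alpha\|_1\le H\sqrt{\Delta(\alpha)}$, where $H>0$ depends only on the instance.

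If $x_i>\bar x_i$ then $i\in I_{low}$, and if $x_i<\bar x_i$ then $i\in I_{up}$. Since $\sum_i(x_i-\bar x_i)=0$, convexity gives
$$\Delta(\alpha)\le C\sum_iF_i(\alpha)(x_i-\bar x_i)\le\tfrac12V(\alpha)\|\alpha-\bar\alpha\|_1.$$
Thus $\kappa=H^2/4$ suffices. ■

*Theorem 2:* For a tolerance-free comparison rule the following are equivalent.

- (a) On every instance, every infinite execution satisfies $W(\alpha(k))\to W^*$.
- (b) The stopped version terminates.
- (c) The graph of the stopped version is acyclic.
- (d) There is an $n\ge1$, and for every instance a $\gamma\in[0,1)$, such that $\Delta(\alpha(k+n))\le\gamma\,\Delta(\alpha(k))$ throughout every execution.

*Proof:* Statements (b) and (c) are equivalent by Theorem 1. Statement (d) implies (a), and (a) implies (c) by Lemma 5.

Assume (c), and put $n=T+1$, with $T$ taken from the stopped version. Let $v$ be the minimum of $V(\alpha(j))$ over $k\le j<k+n$. Since $W$ never increases, Lemma 6 gives $\Delta(\alpha(k+n))\le\kappa v^2$. If $v=0$, there is nothing more to prove. Otherwise the segment is an execution of the stopped version with $\tau=v$. By (7),
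$$\Delta(\alpha(k+n))\le A\big(\Delta(\alpha(k))-\Delta(\alpha(k+n))\big),\qquad A=2\kappa n\rho^2.$$
Hence (d) holds with $\gamma=A/(1+A)$. ■

*Remark 2:* When the graph is acyclic, the guarantees of Theorems 1 and 2 cover SVM classification from $\alpha(0)=0$ with any Mercer kernel. When it has a cycle, the failing execution has $Q=0$ and uses the freedom in $p$, $c$, the starting point and state, ties and subproblem solutions. We do not claim that acyclicity is necessary if these are restricted, or if $Q$ must be positive definite.

## V. COMPLEXITY OF THE CRITERION

The graph $\Gamma$ has doubly exponential size in $l$. A more economical description uses one zero–one sequence and records how it can be perturbed. In this section a rule is given by its list of instructions, with $l$ in unary.

*Theorem 3:* A terminating comparison rule satisfies $T<N_0$, where $N_0=|U|\,4^{(l+2)^2}$. Deciding whether a comparison rule terminates is PSPACE-complete.

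*Proof:* Fix $f$. A *trace* of length $n$ consists of $n$ instructions with matching consecutive states, a zero–one solution $X$ of (4), and vectors $s(k)$ obtained from $X(k)$ by replacing some entries by $*$. We require (G1) and (G3) for the sets $I_{up}=\{i\mid s_i(k)\ne1\}$ and $I_{low}=\{i\mid s_i(k)\ne0\}$.

In the network of Lemma 3, keep only the arcs $(i,k)$ with $s_i(k)=*$, and reverse those with $X_i(k)=1$. Call the trace *proper* if every arc of the resulting graph lies on a directed cycle.

An execution on a linear instance gives a proper trace. Indeed, take one of the sequences in (5) as $X$, and put stars at the fractional entries of $x$. Then $x-X$ defines a circulation that is positive on every remaining arc, so each arc lies on a directed cycle. Conversely, in a proper trace choose one directed cycle through each arc. Adding a small positive flow around all these cycles to $X$ gives an execution whose fractional entries are exactly the stars. Hence $T$ is the supremum of the lengths of proper traces, over all $f$.

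Place a mark in the middle of each remaining arc. The marks of time $k$, together with $\omega$, separate the graph into an earlier and a later part. Let $P_k$ and $S_k$ be the relations on $\{1,\dots,l,\omega\}$ recording which of these points are joined by nonempty directed walks in the earlier and the later part, respectively. They have the following properties.

- $P_0$ is determined by $(s(0),X(0))$, and $S_n$ by $(s(n),X(n))$.
- Given $B_k$ and the values of $(s,X)$ at times $k$ and $k+1$, the relation $P_k$ determines $P_{k+1}$, and $S_{k+1}$ determines $S_k$.
- A remaining arc $(i,k)$ lies on a directed cycle if and only if $i$ lies on a cycle of $P_k\cup S_k$.

Call $(u(k),s(k),X(k),P_k,S_k)$ the *signature* at time $k$. Being a proper trace is thus expressed by conditions on the first and last signatures, on single signatures, and on consecutive ones. Each can be checked in polynomial time.

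There are at most $|U|\,4^l\,4^{(l+1)^2}\le N_0$ signatures. A proper trace of length $N_0$ therefore repeats a signature, and the part between the two occurrences can be repeated any number of times. So $T\ge N_0$ implies $T=\infty$.

Nontermination can consequently be verified by guessing $f$ and a proper trace of length $N_0$, storing only a counter and two signatures at a time. Nondeterministic and deterministic polynomial space coincide [17], so the problem is in PSPACE.

For hardness, take a deterministic polynomial-space machine that always halts, and an input. Consider the following loop on a configuration and a binary counter whose range exceeds the running time:

- If the configuration is accepting, restore the initial configuration and reset the counter.
- Otherwise, stop if the counter is full.
- Otherwise, perform one step of the machine and increase the counter.

The loop runs forever from some initial contents if and only if the input is accepted. Its body can be written as polynomially many Boolean assignments and a stopping test.

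Represent bit $j$ by the truth value of $2j\in I_{low}$, and keep the position in the program in the state. An assignment to bit $j$ takes two iterations. The first reads the operands, stores the result in the state, and uses $B=\{2j-1,2j\}$. The second has $B=\emptyset$, and its guard requires bit $j$ to equal the stored result.

After its first pass through the loop, every execution follows the program until it stops. Conversely, every run of the program can be followed when $W=0$ and $x_{2j-1}+x_{2j}=1$ for all $j$. The rule therefore terminates if and only if the input is rejected. ■

## VI. TERMINATION OF SPECIFIC RULES

For natural rules, condition (b) of Theorem 1 can often be checked by hand. We first illustrate this on two familiar rules, without optimizing the bounds.

*Example 1 (SMO):* On a linear instance, let $\sigma_i=0,1,2$ according as $x_i=0$, $0<x_i<1$ or $x_i=1$. Put
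$$\Phi=\sum_if_i\sigma_i+l\,|\{i\mid\sigma_i=1\}|\in[0,2l^2].$$
A step on a violating pair $(i,j)$, where $f_i<f_j$, either exchanges two values $\sigma_i<\sigma_j$, or changes $(\sigma_i,\sigma_j)$ from $(1,1)$ to $(1,0)$, $(2,0)$ or $(2,1)$. In each case $\Phi$ decreases by at least one. Hence $T\le2l^2$, and Theorem 1 gives the theorem of [4], [5] with a polynomial bound.

*Example 2:* Suppose that each working set $B$ contains indices attaining $b_{up}=\min_{I_{up}}F_i$ and $b_{low}=\max_{I_{low}}F_i$. Suppose also that every $i\in B$ satisfies
$$x_i=0\ \Rightarrow\ F_i\le F_j\ \ \forall j\in I_{up}\setminus B,\qquad x_i=1\ \Rightarrow\ F_i\ge F_j\ \ \forall j\in I_{low}\setminus B.$$
This covers the rule of SVM$^{light}$, with any variables strictly between their bounds added.

Consider the stopped version on a linear instance. If $i$ enters $I_{low}$, then some $x_j$ with $j\in B$ decreases, and (1) gives $f_i\le f_j\le b_{low}$. So $b_{low}$ never increases, and likewise $b_{up}$ never decreases.

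Let $A_{low}\subseteq I_{low}$ and $A_{up}\subseteq I_{up}$ be the sets of indices attaining these values, and take an iteration that changes neither value. By (1), some index leaves $A_{low}\cup A_{up}$. If $i$ entered $A_{low}$, then after the step every $j\in I_{up}$ would satisfy $f_j\ge f_i=b_{low}$, by the rule for $j\notin B$ and by (1) for $j\in B$. This would change $b_{up}$. Similarly no index enters $A_{up}$.

Thus the integer $b_{low}-b_{up}<l$ decreases at least once in every $l$ iterations, and $T\le l^2$. By Theorem 2, the objective value converges linearly on every instance.

We now determine how far the theorem of [4], [5] extends to larger working sets. Let $\mathcal H$ be a family of $q$-element subsets of $\{1,\dots,l\}$. The *$\mathcal H$-rule* may choose any member of $\mathcal H$ that contains a $\tau$-violating pair. We call $\mathcal H$ a *forest* if the bipartite graph joining each set to its elements has no cycle.

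*Theorem 4:* Let $q\ge2$. The $\mathcal H$-rule terminates if and only if $q=2$ or $\mathcal H$ is a forest. Otherwise it has an infinite execution with $Q$ equal to the identity matrix.

*Proof:* The case $q=2$ is Example 1.

Let $\mathcal H$ be a forest. By Theorem 1, it suffices to exclude an infinite execution on a linear instance. Suppose there is one. After discarding an initial part, we may assume that every set used is used infinitely often, and that each iteration decreases $W$ by less than one.

By (1), for each iteration we can fix an integer $\beta$ such that, for $i\in B_k$, we have $x_i(k+1)=1$ if $f_i<\beta$ and $x_i(k+1)=0$ if $f_i>\beta$. The decrease of $W$ equals
$$\sum_{i\in B_k}|f_i-\beta|\,|x_i(k+1)-x_i(k)|.$$
We use two facts.

- (i) The iteration does not change a variable that is at a bound and has $f_i\ne\beta$. Otherwise $W$ would decrease by at least one.
- (ii) Before $B_k$ is used again, another set must change some $x_i$ with $i\in B_k$ and $f_i\ne\beta$. Otherwise $B_k$ would contain no violating pair.

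Say that $B$ *respects* $i$ if no iteration on $B$ changes $x_i$ when $x_i\in\{0,1\}$. Take a component of the bipartite graph of the sets used, and root it at an index. We show by induction from the leaves that each set $B$ respects its parent $v$.

By the induction hypothesis, every index in $B\setminus\{v\}$ is respected by all other sets containing it. If an iteration on $B$ had $\beta=f_v$, the variables of $B$ with $f_i\ne\beta$ would stay at their bounds, contrary to (ii). Hence $\beta\ne f_v$ at every iteration on $B$, and $B$ respects $v$ by (i).

Now take a set adjacent to the root. Each of its indices is respected by all other sets containing it. This contradicts (ii).

Conversely, let $q\ge3$, and suppose that $\mathcal H$ is not a forest. Take a shortest cycle
$$D_1,v_1,D_2,v_2,\dots,D_h,v_h,D_1,\qquad h\ge2.$$
There are $a\in D_1$ and $b\in D_h$ that belong to no other set of the cycle. For $h=2$, this holds because $D_1$ and $D_2$ are distinct sets of equal size. For $h\ge3$, minimality shows that each $v_j$ lies in exactly two of the sets and every other index in at most one, and we use $q\ge3$.

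Take $Q=I$, all $y_i=1$, $C=\tau=1$ and $c=2$. Put
$$p_{v_j}=3(h-j),\qquad p_a=p_{v_1},\qquad p_b=p_{v_h}=0,$$
and $p_i=3h$ for all other indices. Then $F_i=p_i+x_i$. A subproblem therefore fills the variables in increasing order of $p_i$, and gives equal values to variables with equal $p_i$.

For $0<\varepsilon\le1$, start from $x_a=\varepsilon$ and $x_b=x_{v_h}=1-\varepsilon/2$, with all other variables zero. Use the sets in the following order.

1) $D_1$ contains the violating pair $(v_h,a)$. It gives $x_{v_h}=1$ and $x_a=x_{v_1}=\varepsilon/4$.
2) For $j=2,\dots,h-1$, the set $D_j$ contains the violating pair $(v_j,v_{j-1})$. It moves the amount $\varepsilon/4$ from $v_{j-1}$ to $v_j$.
3) $D_h$ contains the violating pair $(b,v_{h-1})$. It gives $x_{v_{h-1}}=0$ and $x_b=x_{v_h}=1-\varepsilon/8$.

In each pair the values of $F$ differ by at least $2$. The final point has the form of the starting point, with $\varepsilon/4$ in place of $\varepsilon$. The process can thus be repeated forever. ■

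## VII. CONCLUSION

We have characterized the comparison rules that terminate on every instance of Problem 1. The condition is the acyclicity of a finite graph. It is decidable in polynomial space and yields an explicit iteration bound. For tolerance-free rules it is also equivalent to convergence, and to linear convergence, of the objective value on every instance. A convergence proof for such a rule therefore needs to treat only linear objectives. Exact criteria for positive definite kernels alone, and for rules that read the kernel matrix, remain to be found.
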